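# Sorting Hyperbolic Space Without an Origin: Isometry-Invariant Transport Distances and Their Statistical Price

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sorting along a space-filling curve gives a fast surrogate of the Wasserstein distance in hyperbolic space, but its value changes when both distributions are moved by the same isometry. We ask whether sorting can be made invariant, and at what cost. First, we prove that no random choice of a curve filling the Poincaré ball gives an invariant distance. Second, we show that sorting by Poisson hyperplanes does. The resulting metric induces the Wasserstein topology, and on bounded sets it is Hölder equivalent to the Wasserstein distance with the best exponent available to any random order. Third, for exponential tails, we determine the optimal exponent of empirical convergence among all random orders and among those with an invariant distance. These exponents can differ. For the uniform distribution on the Poincaré disc, the best mean squared distance between the empirical measure and its law is $n^{-1/3}$ without invariance and $n^{-1/4}$ with it, up to logarithms.**

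***Index Terms*—Hyperbolic space, isometry invariance, optimal transport, random order, space-filling curve.**

## I. Introduction

Hyperbolic space is a standard host for representations of hierarchical data [2]. An embedding learned from pairwise distances is determined at best up to an isometry. A comparison of embedded distributions should therefore not depend on where the origin was placed.

The Wasserstein distance has this property but is expensive to compute. Cheaper surrogates reduce transport to sorting, either after projection onto lines or geodesics [3] or along a space-filling curve [4], [5]. Li, Meng, Xu, and Zhu [1] brought the second approach to hyperbolic space. Their space-filling curve projection Wasserstein (SFW) distance matches equal quantiles along the curve and charges the geodesic cost of the matching. They prove that it is a metric on boundedly supported measures, that it dominates the Wasserstein distance, and that it is continuous in total variation when the bounding box is fixed. They also bound its empirical convergence rate, and they list the loss of isometry invariance as a limitation.

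A natural repair is to average over randomly moved curves. However, there is no uniformly random hyperbolic isometry. This leads to our question: *can hyperbolic space be randomly ordered, once for all inputs, so that the sorting distance is invariant, and what must such an order give up?*

In this study, we answer the question in every dimension $d\ge2$.

1. It must give up the curve. No distribution on curves filling the Poincaré ball yields an invariant distance (Theorem 1).
2. It need not give up any exponent on bounded sets. An explicit invariant order has the optimal exponents for Wasserstein stability and empirical convergence (Theorems 2–4).
3. It must give up a power of the sample size for sufficiently slow exponential tails. We determine that power exactly (Theorem 5).

The third result has a geometric cause. An order with an origin can place remote points last, where sampling errors in the bulk do not shift their ranks. Invariance forces a point at distance $r$ to land inside the bulk with probability at least of order $1/r$. This decay is negligible against the exponential growth of volume.

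## II. Background

### A. Hyperbolic Spaces and Wasserstein Distance

Let $\rho$ be the geodesic distance on $\mathbb H^d$, $d\ge2$, and let $h=d-1$. Fix a point $o$, write $|x|=\rho(o,x)$, and denote closed balls by $B(x,r)$. For $r\ge4$, the shell
$$\Sigma_r=\{x:r-1\le|x|\le r+1\}$$
has volume $\asymp e^{hr}$. Densities refer to hyperbolic volume, and $\mathbb B^d\subset\mathbb R^d$ is the Poincaré ball. Implicit constants depend only on $d$ and $p$ unless stated otherwise.

For $p\ge1$, let $\mathcal P_p$ be the set of Borel probability measures on $\mathbb H^d$ with finite $p$th moment. The Wasserstein distance is given by $W_p(\mu,\nu)^p=\inf_\pi\int\rho^p\,d\pi$, where $\pi$ ranges over couplings. Convergence in $W_p$ implies uniform integrability of $p$th moments [6]. We write $W_\infty(\mu,\nu)\le\varepsilon$ if some coupling moves no point farther than $\varepsilon$.

### B. Random Half-Spaces

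In the Lorentz model, closed half-spaces have the form $\{x:\langle x,v\rangle_{\mathbb L}\ge0\}$, where $v=(\sinh s,\theta\cosh s)$, $s\in\mathbb R$, and $\theta\in S^{d-1}$. The measure $\Lambda=c_d\cosh^h s\,ds\,d\theta$ is invariant under isometries and under $v\mapsto-v$. A half-space *separates* two points if it contains exactly one of them. By the Crofton formula [7], we can choose $c_d$ so that
$$\Lambda\{H:H\text{ separates }x,y\}=\rho(x,y).\tag{1}$$
The half-spaces whose boundary meets a given ball of radius $r$ have measure proportional to $\int_0^r\cosh^h s\,ds$. This is $O(r)$ for bounded $r$.

### C. Space-Filling Curves

By a *space-filling curve* we mean a map $C:[0,1]\to\mathbb R^d$ that has one-sided limits everywhere and whose image contains $\mathbb B^d$. This includes the Hilbert, Peano, and discontinuous Morton curves of $[-1,1]^d$. We impose no Hölder condition.

## III. Proposed Method

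### A. Quantile Functions via Random Orders

**Definition 1 (Sorting distance).** A *random order* is given by a random injective key $T:\mathbb H^d\to[0,1]$, jointly measurable in the point and the randomness. We write $x\prec y$ if $T(x)<T(y)$. The quantile $Q_\mu(u)$ is the point whose key is the $u$-quantile of $T_\#\mu$. It is defined for almost every $u\in(0,1)$. The *sorting distance* is
$$\mathcal S_p(\mu,\nu)=\left(\mathbb E\int_0^1\rho\big(Q_\mu(u),Q_\nu(u)\big)^p\,du\right)^{1/p}.$$
It is *invariant* if $\mathcal S_p(g_\#\mu,g_\#\nu)=\mathcal S_p(\mu,\nu)$ for all isometries $g$ and all $\mu,\nu\in\mathcal P_p$.

The map $Q_\mu$ is monotone and pushes Lebesgue measure forward to $\mu$. Hence $\mathcal S_p$ is a metric on $\mathcal P_p$ and $\mathcal S_p\ge W_p$. For every Borel initial segment $I$ of the order,
$$Q_\mu(u)\in I\iff u<\mu(I)\qquad\text{for almost every }u.\tag{2}$$

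*Remark 1.* We say that the order *follows* a curve $C$ if $C(T(x))=x$ for all $x\in\mathbb B^d$. A fixed curve gives the construction of [1] with a common bounding box. In general, [1] rescales the curve to each measure's own box. Our orders are always chosen independently of the measures and samples.

Let $\beta(z;x,y)$ be the probability that $z$ lies strictly between $x$ and $y$ in the order. The distance determines this probability. All proofs are in the appendices.

**Lemma 1.** *For distinct $x,y,z$,*
$$2\,\mathcal S_p\Big(\tfrac{\delta_x+\delta_z}2,\tfrac{\delta_y+\delta_z}2\Big)^p=\rho(x,y)^p+\beta(z;x,y)\big[\rho(x,z)^p+\rho(y,z)^p-\rho(x,y)^p\big].\tag{3}$$
*If $\mathcal S_p$ is invariant, then $\beta(gz;gx,gy)=\beta(z;x,y)$ for every isometry $g$ and almost every triple.*

Our obstructions use only this consequence of invariance. They do not assume that the law of the order is invariant.

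**Theorem 1.** *If a random order almost surely follows a space-filling curve, which may itself be random, then $\mathcal S_p$ is not invariant for any $p\ge1$.*

### B. Crofton Sorting Distance

The Morton order compares two points at the first dyadic cut that separates them. We replace those cuts by an invariant stream.

**Definition 2 (Crofton order).** Let $\eta$ be a Poisson process of pairs $(t,H)$, $t>0$, with intensity $dt\otimes\Lambda$. We call $t$ the arrival time of $H$. Put $x\prec y$ if the earliest half-space separating $x$ and $y$ contains $x$. The associated sorting distance is the *Crofton sorting distance* $\mathcal{CS}_p$.

**Theorem 2.** *Definition 2 gives a random order on all of $\mathbb H^d$, and $\mathcal{CS}_p$ is an invariant metric on $\mathcal P_p$. For distinct $x,y,z$,*
$$\beta(z;x,y)=\frac{\rho(x,y)}{\rho(x,y)+\rho(y,z)+\rho(z,x)}.\tag{4}$$

Formula (4) expresses locality without coordinates: a distant point rarely comes between two neighbors.

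*1) Topological Properties:* For $v>0$, put
$$\psi(v)=\begin{cases}v^{p/d},&p<d,\\ v\log(2+1/v),&p=d,\\ v,&p>d,\end{cases}$$
and let $\psi(0)=0$.

**Theorem 3.**

(a) *$\mathcal{CS}_p$ and $W_p$ induce the same topology on $\mathcal P_p$.*

(b) *If $\mu,\nu$ are supported in a common ball of radius $R$, then*
$$W_p(\mu,\nu)^p\le\mathcal{CS}_p(\mu,\nu)^p\lesssim(1+R)^p\,\psi\big(e^{hR}W_1(\mu,\nu)\big).$$

(c) *For every random order and all small $\varepsilon>0$, there are $\mu,\nu$ on $B(o,1)$ with $W_\infty(\mu,\nu)\le\varepsilon$ and $\mathcal S_p(\mu,\nu)\gtrsim\varepsilon^{1/\max\{p,d\}}$.*

Thus no random order improves the Hölder exponent $1/\max\{p,d\}$, even if $W_1$ is replaced by $W_p$ or $W_\infty$. The Crofton order attains it, with a logarithmic factor when $p=d$. The proof also shows that no deterministic order induces the Wasserstein topology.

*2) Comparison With Existing Methods:* The analyses in [1], [4], [5] bound the Wasserstein distance by the sorting distance. Theorem 3 provides a converse with the optimal exponent. Zhang, Wang, and Zhang [8] study the poor resolution of recursive matchings between nearby distributions, and part (c) shows how much of this effect is unavoidable for orders fixed in advance. For sharp comparisons of Euclidean sliced distances with $W_1$, see [9] and its references.

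Erschler and Mitrofanov [10] and Kisfaludi-Bak and van Wordragen [11] construct efficient hyperbolic orders from distinguished hierarchies. Invariant random orders have been studied on Euclidean metric spaces [12] and on groups [13]. The ingredients of Definition 2 are also known. Charikar [14] sorts random-hyperplane codes for neighbor search, Deng et al. [15] hash the hyperbolic plane by random geodesics, and hyperbolic Poisson hyperplanes are studied in [16]. Our contribution is the transport analysis, together with obstructions that apply to all orders.

### C. Statistical Property

Let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$.

**Theorem 4.** *If $\mu$ is supported in a ball of radius $R$, then*
$$\mathbb E\,\mathcal{CS}_p(\mu_n,\mu)^p\lesssim(1+R)^p\,\psi\big(e^{hR}n^{-1/2}\big).$$
*Conversely, if $\mu\in\mathcal P_p$ has a bounded density, then every random order satisfies $\mathbb E\,\mathcal S_p(\mu_n,\mu)^p\gtrsim n^{-p/(2d)}$, with a constant that also depends on the density bound.*

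For $p>d$, the worst-case rate $n^{-1/2}$ is also optimal, since $W_p^p$ already has this rate for two atoms. Apart from the logarithm at $p=d$, the invariant distance therefore retains the best rate in [1, Theorem 3].

### D. Numerical Implementation

We truncate the stream of half-spaces, just as one truncates a curve at a finite level. Half-spaces are affine in the Klein model.

> **Algorithm 1: One draw of the Crofton coupling**
>
> **Input:** Measures $\mu,\nu$ on $B(o,R)$ with at most $n$ atoms each, and a fixed convex polytope $V$ with $B(o,R)\subset V\subset B(o,R')$.
>
> 1. Set $\tau=2d\,n^{1/(d+2)}$. Sample the half-spaces that arrive by time $\tau$ and whose boundary meets $B(o,R')$.
> 2. Build a binary tree with root $V$. In order of arrival, let each $H$ split every leaf that it cuts, placing the part in $H$ first.
> 3. Send the atoms down the tree and list them in leaf order, breaking ties arbitrarily.
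>
> **Output:** The monotone coupling $\pi$ of the two lists and its cost $\widehat c=\int\rho^p\,d\pi$.

**Proposition 1.** *For fixed $d$, $R$, $V$, and $R'$, Algorithm 1 takes expected time $O(n\log n)$ in the real-arithmetic model, and*
$$\big|(\mathbb E\,\widehat c)^{1/p}-\mathcal{CS}_p(\mu,\nu)\big|\lesssim n^{-1/(d+2)}.$$

The truncation error is at most of the order of the statistical error $n^{-1/(2d)}$. As with sliced distances, the expectation can be estimated by averaging independent draws.

## IV. The Price of Invariance

We now consider unbounded supports. The following lemma shows that the $1/r$ decay in (4) is the fastest that invariance allows, at every large scale.

**Lemma 2.** *If $\mathcal S_p$ is invariant, then for all $r\ge4$,*
$$\int_{\Sigma_r}\int_{B(o,2)}\int_{B(o,2)}\beta(z;x,y)\,dx\,dy\,dz\gtrsim\frac{e^{hr}}r.$$

For comparison, define the *centered order* by sorting first by $\lfloor|x|\rfloor$ and then by the Crofton order. For this order, the integral in Lemma 2 is zero.

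**Theorem 5.** *Let $1\le p\le d$ and $\lambda>0$, and let $\mu$ have density $f(x)\asymp e^{-(\lambda+h)|x|}$. Define*
$$\alpha=\min\Big\{\frac p{2d},\frac{\lambda}{\lambda+2h}\Big\},\qquad \alpha_{\rm inv}=\min\Big\{\frac p{2d},\frac{\lambda}{2\lambda+2h}\Big\}.$$
*Write $\mathcal E_n=\mathbb E\,\mathcal S_p(\mu_n,\mu)^p$. The following hold for large $n$, with constants depending only on $d$, $p$, $\lambda$, and the density bounds.*

(a) *Every random order has $\mathcal E_n\gtrsim n^{-\alpha}$. The centered order has $\mathcal E_n\lesssim n^{-\alpha}(\log n)^{p+2}$.*

(b) *Every random order with invariant $\mathcal S_p$ has $\mathcal E_n\gtrsim n^{-\alpha_{\rm inv}}(\log n)^{-3/2}$. The Crofton order has $\mathcal E_n\lesssim n^{-\alpha_{\rm inv}}(\log n)^{p+2}$.*

Invariance thus costs a power of $n$ exactly when $\lambda/(\lambda+h)<p/d$. For $p=d$, this holds for every $\lambda$. The lower bounds allow the order to be designed for $\mu$, whereas the Crofton order attains its exponent without knowing $o$ or $\lambda$.

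For example, normalized Lebesgue measure on $\mathbb B^d$ has $\lambda=1$. With $p=2$, the two exponents are $1/(2d-1)$ and $1/(2d)$. On the disc they are $1/3$ and $1/4$.

## V. Conclusion

Hyperbolic space admits an invariant sorting distance, although no mixture of space-filling curves produces one. Invariance leaves the optimal exponents on bounded sets unchanged, and Theorem 5 gives its exact polynomial cost for exponential tails.

The results have several limitations. The lower bounds do not cover orders adapted to the input measures. Theorem 1 concerns curves on a compact interval and does not address cyclic orders, for which group-invariant sphere-filling loops exist [17]. We have not optimized the logarithms or run experiments, and the constants in Proposition 1 grow quickly with the radius and the dimension.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* If $z$ is not between $x$ and $y$, sorting matches $x$ with $y$ and $z$ with itself. Otherwise it matches $x$ with $z$ and $z$ with $y$. This gives (3).

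For fixed $x,y$, the bracket in (3) is real analytic in $z$ on the connected set $\mathbb H^d\setminus\{x,y\}$ and tends to infinity with $|z|$. It is therefore nonzero almost everywhere, and we can solve (3) for $\beta$. ∎

*Proof of Theorem 1.* Suppose that $\mathcal S_p$ is invariant. We show that initial segments of the order cannot detect the starting point of a long random walk, and then contradict this using a harmonic function.

*Step 1.* Let $P(x,\cdot)$ be the uniform distribution on $B(x,1)$. For $N\ge1$, define
$$\kappa^x=\frac1N\sum_{m=1}^NP^m(x,\cdot),\qquad\bar\kappa=\int\kappa^c\,P(o,dc).$$
These measures have densities, and $g_\#\kappa^x=\kappa^{gx}$ for every isometry $g$. Since $\bar\kappa-\kappa^o=(P^{N+1}(o,\cdot)-P(o,\cdot))/N$, their integrals of any $[0,1]$-valued function differ by at most $1/N$.

Draw $c\sim P(o,\cdot)$ independently of the order. Given $c$, draw $X,X'\sim\kappa^c$ and $Z\sim\kappa^o$ independently, and put $J=\mathbb E\,\beta(Z;X,X')$. Apply Lemma 1 to an isometry exchanging $o$ and $c$, and average over $c$. This shows that $J$ is also the betweenness probability for independent $X,X'\sim\kappa^o$ and $Z\sim\bar\kappa$. For three independent points with the same atomless law, that probability is $1/3$. Hence $J\ge1/3-1/N$.

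*Step 2.* Let $G_c$ and $\bar G$ be the distribution functions of $T_\#\kappa^c$ and $T_\#\bar\kappa$. They are continuous, and $\bar G$ is the average of $G_c$ over $c$. Replacing the law of $Z$ by $\bar\kappa$ in the original definition of $J$ gives
$$\frac13-\frac2N\le\mathbb E\int2G_c(1-G_c)\,d\bar G=\frac13-2\,\mathbb E\int(G_c-\bar G)^2\,d\bar G.$$

Let $\Delta_N=\sup|G_c-\bar G|$. If $G_c-\bar G=\Delta_N$ at $t_0$, then monotonicity gives
$$G_c(t)-\bar G(t)\ge\Delta_N-\big(\bar G(t)-\bar G(t_0)\big)\qquad(t\ge t_0).$$
Since $\bar G(t_0)+\Delta_N\le1$, it follows that $\int(G_c-\bar G)^2\,d\bar G\ge\Delta_N^3/3$. The opposite sign is symmetric. Thus $\mathbb E\Delta_N^3\le3/N$, and $\Delta_N\to0$ almost surely along a subsequence.

*Step 3.* Let $\phi$ be the hyperbolic Poisson integral of a nonconstant continuous function on $\partial\mathbb B^d$. It is nonconstant, real analytic in $\mathbb B^d$, and continuous on the closed ball, and it has the mean value property on hyperbolic balls [18]. Extend it continuously to $\mathbb R^d$. If the order follows $C$, then for every $N$,
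$$\phi(c)-\phi(o)=\int\phi\,d(\kappa^c-\bar\kappa)=\int_0^1\phi\circ C\;d(G_c-\bar G).$$
The function $\phi\circ C$ has one-sided limits everywhere, so it is a uniform limit of step functions. The right side therefore tends to zero along the subsequence. Hence $\phi(c)=\phi(o)$ for almost every $c\in B(o,1)$. Analyticity makes $\phi$ constant, a contradiction. ∎

## Appendix B: Cells and the Proof of Theorem 2

Let $\mathcal A_t$ be the partition generated by the half-spaces that arrive by time $t$. Its cells are convex, and each bounded set meets finitely many of them.

Let $t\ge1$. By (1), the half-spaces that separate $z,w$ and whose boundary misses both $B(z,1/t)$ and $B(w,1/t)$ have measure at least $\rho(z,w)-O(1/t)$. Each of them separates the two balls. Consequently,
$$\mathbb P\{\text{a cell of }\mathcal A_s\text{ meets both }B(z,1/t)\text{ and }B(w,1/t)\}\lesssim e^{-s\rho(z,w)}\quad(s\le t).\tag{5}$$

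**Lemma 3.** *Let $t\ge4d$. Let $N$ be the number of cells of $\mathcal A_t$ meeting $B(z,1/t)$, and let $D$ be the largest diameter of a cell of $\mathcal A_{t/2}$ meeting this ball. For every $q\ge1$, we have $\mathbb EN^q\le C_{d,q}$ and $\mathbb ED^q\le C_{d,q}t^{-q}$.*

*Proof.* We have $N\le2^L$, where $L$ counts the boundaries meeting the ball by time $t$. It is Poisson with bounded mean, which proves the first bound.

If $D>2r$ with $r\ge1/t$, convexity gives a cell of $\mathcal A_{t/2}$ meeting both $B(z,1/t)$ and the sphere of radius $r$ about $z$. This sphere is covered by $O((1+t\sinh r)^h)$ balls of radius $1/t$ centered on it. By (5) and $\sinh r\le re^r$,
$$\mathbb P(D>2r)\lesssim(1+tr)^he^{hr-tr/2}\le(1+tr)^he^{-tr/4}.$$
Integration proves the second bound. ∎

*Proof of Theorem 2.* Two distinct points have neighborhoods, in a fixed countable base, that are separated by a set of half-spaces of positive measure. So almost surely every pair of distinct points is eventually separated. Arrival times are distinct, and only finitely many boundaries meet a compact set by a given time. Thus an earliest separator exists, and $\prec$ is a lexicographic total order.

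Every cell $A$ is an interval of this order. Let $A^-$ be the set of points preceding all of $A$, and put $A^+=A^-\cup A$. The hyperplanes are almost surely in general position, so every cell has nonempty interior. Fix a dense sequence $(q_i)$, and let $A_{m,i}$ be the cell of $\mathcal A_m$ containing $q_i$. Then
$$T(x)=\sum_{m,i\ge1}2^{-m-i}\,\mathbf 1\{x\notin A_{m,i}^+\}$$
is a measurable key for $\prec$. By (2), quantiles depend only on the order. The invariance of the law of $\eta$ therefore gives the invariance of $\mathcal{CS}_p$.

For (4), let $\ell_x$ be the measure of the half-spaces separating $x$ from both $y$ and $z$. Define $\ell_y,\ell_z$ likewise, and let $\ell$ be the sum of the three. By (1), $\ell_x+\ell_y=\rho(x,y)$, and $2\ell$ is the perimeter.

If the first half-space splitting the triple isolates $z$, then $z$ is not in the middle. If it isolates $x$ or $y$, the other two points are ordered by a later half-space, whose orientation is a fair coin. Hence $\beta(z;x,y)=(\ell_x+\ell_y)/(2\ell)$. ∎

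## Appendix C: A Multiscale Bound

We adapt the multiscale method for empirical transport (see, e.g., [19]). For sorting, discrepancies of cells must be replaced by discrepancies of initial segments. Put $m_j(\mu)=\mu\{j-1\le|x|\le j+2\}$. For nonnegative sequences $m$ and $\varepsilon$, define
$$\Phi(m,\varepsilon)=\sum_{j,k\ge0}(1+j)^p\,2^{-kp}\min\{m_j,\,2^{kd}e^{hj}\varepsilon_j\}.$$
A scalar $\varepsilon$ stands for a constant sequence.

**Lemma 4.** *For $\mu,\nu\in\mathcal P_p$:*

(a) $\mathcal{CS}_p(\mu,\nu)^p\lesssim\Phi\big(m(\mu+\nu),W_1(\mu,\nu)\big)$.

(b) $\mathbb E\,\mathcal{CS}_p(\mu_n,\mu)^p\lesssim\Phi\big(m(\mu),n^{-1/2}\big)$.

(c) *For the centered order, $\mathbb E\,\mathcal S_p(\mu_n,\mu)^p\lesssim\Phi(m(\mu),\varepsilon)$, where $\varepsilon_j^2=\mu\{|x|\ge j-1\}/n$.*

*Proof.* Let $t_k=4d\,2^k$, and let $Z_k$ be a fixed maximal $1/t_k$-separated set. The balls $B_z=B(z,1/t_k)$, $z\in Z_k$, cover $\mathbb H^d$ with bounded overlap. We suppress $k$ in quantities indexed by $z$. With $Z_{k,j}=\{z\in Z_k:j\le|z|<j+1\}$, volume comparison gives
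$$\#Z_{k,j}\lesssim2^{kd}e^{hj},\qquad\sum_{z\in Z_{k,j}}\mu(B_z)\lesssim m_j(\mu).\tag{6}$$

Let $N_z,D_z$ be the variables of Lemma 3 at $t=t_k$, except that we set $D_z=1+|z|$ when $k=0$. By that lemma and Hölder's inequality,
$$\|D_z^pN_z\|_{L^2}\lesssim w_{j,k}:=(1+j)^p2^{-kp}\qquad(z\in Z_{k,j}).\tag{7}$$
Define
$$M_z=\sum_{A\in\mathcal A_{t_k},\ A\cap B_z\ne\emptyset}\big(|(\mu-\nu)(A^-)|+|(\mu-\nu)(A^+)|\big).$$

By (2), the set $\{Q_\mu\in A\}$ is the interval with endpoints $\mu(A^-)$ and $\mu(A^+)$, up to a null set. Its symmetric difference with $\{Q_\nu\in A\}$ has length at most the corresponding summand of $M_z$. Hence the set of $u$ for which the quantiles lie in different cells of $\mathcal A_{t_k}$, and at least one lies in $B_z$, has measure at most $\min\{(\mu+\nu)(B_z),M_z\}$.

If $Q_\mu(u)\ne Q_\nu(u)$, consider the first $k$ at which their cells differ. For $k\ge1$, their distance is at most $D_z$ whenever $Q_\mu(u)\in B_z$. For $k=0$, its $p$th power is at most $2^p(|Q_\mu(u)|^p+|Q_\nu(u)|^p)$. Therefore
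$$\int_0^1\rho(Q_\mu,Q_\nu)^p\,du\lesssim\sum_{k\ge0}\sum_{z\in Z_k}D_z^p\min\{(\mu+\nu)(B_z),M_z\}.\tag{8}$$
In each part, we bound the expectation of a minimum by the minimum of the expectations.

(a) Let $\pi$ be optimal for $W_1$. Let $E_z(x,y)$ be the event that one of the sets $A^\pm$ appearing in $M_z$ contains exactly one of $x,y$. Then
$$M_z\le2N_z\int\mathbf 1_{E_z(x,y)}\,d\pi(x,y).$$
On this event, $x$ and $y$ are first separated at a time $s\le t_k$. Their common cell just before $s$ is an order interval and a union of cells of $\mathcal A_{t_k}$. It must contain the relevant $A$, so it meets $B_z$.

We apply the Mecke formula [20], which states that
$$\mathbb E\sum_{(s,H)\in\eta}\Psi(s,H,\eta)=\iint\mathbb E\,\Psi(s,H,\eta+\delta_{(s,H)})\,ds\,d\Lambda(H)$$
for measurable $\Psi\ge0$. Adding one half-space at most doubles $N_z$ and does not increase $D_z$. Write $K_s(x)$ for the cell of $x$ in $\mathcal A_s$. By (1), then Cauchy–Schwarz with (5) and (7),
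$$\begin{aligned}\mathbb E\big[D_z^pN_z\mathbf 1_{E_z(x,y)}\big]&\le2\rho(x,y)\int_0^{t_k}\mathbb E\big[D_z^pN_z\mathbf 1\{K_s(x)\cap B_z\ne\emptyset\}\big]\,ds\\&\lesssim w_{j,k}\,\rho(x,y)\int_0^{t_k}e^{-s\rho(x,z)/2}\,ds\\&\lesssim w_{j,k}\,\rho(x,y)\min\{t_k,1/\rho(x,z)\}.\end{aligned}$$

Now sum the last minimum over $z\in Z_{k,j}$. Points with $\rho(x,z)>1$ contribute at most $\#Z_{k,j}$. For $1\le2^i\le2t_k$, there are $O(2^{id})$ points of $Z_k$ within distance $2^i/t_k$ of $x$. The remaining points therefore contribute $O(\sum_it_k2^{i(d-1)})=O(t_k^d)$, since $d\ge2$. Thus
$$\sum_{z\in Z_{k,j}}\mathbb E[D_z^pM_z]\lesssim w_{j,k}\,2^{kd}e^{hj}\,W_1(\mu,\nu).$$
Together with (6)–(8), this proves (a).

(b) Take $\nu=\mu_n$ and condition on the order. For each Borel set $I$,
$$\mathbb E|(\mu_n-\mu)(I)|\le\big(\mu(I)\mu(I^c)/n\big)^{1/2}.\tag{9}$$
The conditional mean of $M_z$ is thus at most $N_zn^{-1/2}$, and that of $(\mu+\mu_n)(B_z)$ is $2\mu(B_z)$. Apply (6)–(8).

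(c) Intersect every cell with the shells $\{i\le|x|<i+1\}$. This gives nested partitions into intervals of the centered order. It multiplies $N_z$ by at most three and does not increase diameters, so (7) and (8) remain valid. If a new cell $A$ meets $B_z$ with $z\in Z_{k,j}$, the complements of $A^\pm$ lie in $\{|x|\ge j-1\}$. By (9), the conditional mean of $M_z$ is at most $2N_z\varepsilon_j$. Conclude as in (b). ∎

## Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* (a) Since $\mathcal{CS}_p\ge W_p$, it suffices to consider a sequence with $W_p(\nu_i,\mu)\to0$. In Lemma 4(a), the terms with large $j$ or large $k$ have uniformly small sum, by uniform integrability of $p$th moments. Each of the finitely many remaining terms tends to zero with $W_1(\nu_i,\mu)$.

(b) By invariance, we may center the ball at $o$. Then $m_j(\mu+\nu)=0$ for $j>R+1$, and $\sum_jm_j(\mu+\nu)\le8$. For a scalar $\varepsilon$, summing first over $j$ gives
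$$\Phi(m(\mu+\nu),\varepsilon)\lesssim(1+R)^p\sum_{k\ge0}2^{-kp}\min\{1,2^{kd}e^{hR}\varepsilon\}\lesssim(1+R)^p\psi(e^{hR}\varepsilon).\tag{10}$$
Now apply Lemma 4(a).

(c) Let $N=\lceil2/\varepsilon\rceil$. We give one example for each exponent.

Choose a set $S\subset B(o,1)$ of $N$ points at mutual distances at least $\delta\asymp N^{-1/d}$. Averaging over pairs gives distinct $a,b\in S$ with at least $(N-2)/3$ points of $S$ between them in expectation. Divide the geodesic segment $[a,b]$ equally by points $y_0=a,\dots,y_N=b$, and set
$$\mu=\frac1{2N}\Big(\sum_{x\in S}\delta_x+\sum_{i=0}^{N-1}\delta_{y_i}\Big),\qquad\nu=\frac1{2N}\Big(\sum_{x\in S}\delta_x+\sum_{i=1}^{N}\delta_{y_i}\Big).$$
Then $W_\infty(\mu,\nu)\le\varepsilon$ and $\mu-\nu=(\delta_a-\delta_b)/(2N)$.

Only $O(1/\delta)=o(N)$ points of $S$ lie within distance $\delta$ of $[a,b]$. Let $x$ be any other point of $S$ that is between $a$ and $b$ in the order. Its quantile intervals under $\mu$ and $\nu$ have length $1/(2N)$ and are shifted by exactly that length. All its mass is therefore sent to other atoms, at distance at least $\delta$. Hence $\mathcal S_p(\mu,\nu)^p\gtrsim\delta^p\asymp\varepsilon^{p/d}$.

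For the second example, fix an equilateral triangle in $B(o,1)$. Some vertex $z$ lies between the other two with probability at least $1/3$. Divide the opposite side into $N$ equal pieces. The endpoints $x,y$ of some piece satisfy $\beta(z;x,y)\ge1/(3N)$. The measures in (3) then have $W_\infty\le\varepsilon$ and $\mathcal S_p^p\gtrsim\varepsilon$. ∎

For a deterministic order, the second example has $\beta=1$ and so $\mathcal S_p\gtrsim1$. The measures on $B(o,1)$ form a $W_p$-compact set, so this failure of uniform continuity shows that the two topologies differ.

The statistical lower bounds rest on the next lemma. For atomless $\mu$, let $F(z)=\mu\{x:x\prec z\}$. Given the order, $F$ is uniformly distributed under $\mu$, and $F(Q_\mu(u))=u$ almost everywhere.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, for every random order, atomless $\mu\in\mathcal P_p$, and $s>0$,*
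$$\mathbb E\,\mathcal S_p(\mu_n,\mu)^p\ge\frac{s^p}2\;\mathbb E\,\mu\left\{z:\mu(B(z,s))\le c_0\sqrt{\frac{F(z)(1-F(z))}n}\right\}.$$

*Proof.* Condition on the order and represent the observations as $Q_\mu(U_1),\dots,Q_\mu(U_n)$, with independent uniform $U_i$. For almost every $u$, we have $Q_{\mu_n}(u)=Q_\mu(U_{(i)})$, where $i=\lceil nu\rceil$.

The density of $U_{(i)}$ at $v$ is $n\,\mathbb P\{\mathrm{Bin}(n-1,v)=i-1\}$. By Stirling's formula, it is at most
$$\frac{C_0n}{\sqrt{\min\{i,n+1-i\}}}\le C_0\sqrt{\frac n{u(1-u)}}$$
for an absolute constant $C_0$. Thus every ball $B$ satisfies
$$\mathbb P\{Q_{\mu_n}(u)\in B\}\le C_0\sqrt{\frac n{u(1-u)}}\;\mu(B).$$
Take $c_0=1/(2C_0)$ and $B=B(Q_\mu(u),s)$. If $Q_\mu(u)$ belongs to the set in the statement, the quantiles are farther apart than $s$ with probability at least $1/2$. Integrate over $u$ and the order. ∎

*Proof of Theorem 4.* The upper bound follows from Lemma 4(b) and (10). For the lower bound, apply Lemma 5 with $s=cn^{-1/(2d)}$. If $c$ is small enough in terms of the density bound, the set in that lemma contains $\{1/4\le F\le3/4\}$, which has mass $1/2$. ∎

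## Appendix E: Proofs of Lemma 2 and Theorem 5

*Proof of Lemma 2.* We reverse a segment of length $r$ in $O(r)$ short moves. The order of its endpoints must flip during some move. This is an averaged version of the circle and tripod argument in [10, Lemma 3.1 and Corollary 3.2].

*Step 1.* In a totally geodesic plane, take the ideal triangle with vertices $-1,1,\infty$ in upper half-plane coordinates. Mark the points $\mathrm i$ and $\pm1+2\mathrm i$ on its sides. The symmetries of the triangle permute these marks. If we travel a distance $s\ge0$ from the marks of two sides toward their common vertex, we reach points at distance $\operatorname{arccosh}(1+e^{-2s}/2)<1$.

Call the vertices $\xi_1,\xi_2,\xi_3$. Place $a$ at the mark of $\xi_1\xi_2$, and place $b$ at distance $r$ from it toward $\xi_2$. Perform the following moves.

1. Transfer both points to the corresponding positions on $\xi_2\xi_3$, and slide them by $r$ toward $\xi_3$.
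2. Transfer them to $\xi_3\xi_1$, and slide them by $r$ toward $\xi_1$.
3. Transfer them to $\xi_1\xi_2$, and slide them by $r$ toward $\xi_2$.

Before each transfer, one point is at a mark and the other lies toward the common vertex, so each moves by less than one. After the successive slides, the point at the mark is $b$, then $a$, then $b$. The two points have therefore exchanged positions. Dividing the slides into steps gives pairs $(a_i,b_i)$, $0\le i\le L=O(r)$, with
$$\rho(a_i,b_i)=r,\quad\rho(a_i,a_{i+1})\le1,\quad\rho(b_i,b_{i+1})\le1,\quad(a_L,b_L)=(b_0,a_0).$$

*Step 2.* For $i<L$, draw $X_i$ and $Y_i$ uniformly from $B(a_i,1)$ and $B(b_i,1)$, independently of each other and of the order. Put $(X_L,Y_L)=(Y_0,X_0)$. The comparison of the pair must flip somewhere along
$$(X_i,Y_i)\to(X_{i+1},Y_i)\to(X_{i+1},Y_{i+1}).$$
Consequently,
$$1\le\sum_{i<L}\mathbb E\big[\beta(Y_i;X_i,X_{i+1})+\beta(X_{i+1};Y_i,Y_{i+1})\big].\tag{11}$$

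*Step 3.* In the first term, apply an isometry taking $a_i$ to $o$, followed by a uniform random rotation about $o$. By Lemma 1, the expectation is unchanged. The resulting triple lies in $\Sigma_r\times B(o,2)^2$.

If $|b|=r$ and $z\in\Sigma_r$ subtend an angle $\vartheta$ at $o$, then
$$\cosh\rho(z,b)=\cosh(|z|-r)+\sinh|z|\,\sinh r\,(1-\cos\vartheta).$$
Thus $\rho(z,b)\le1$ forces $\vartheta\lesssim e^{-r}$, an event of probability $O(e^{-hr})$ under rotation of $b$. The joint density of the triple is therefore $O(e^{-hr})$. The second term is treated in the same way, taking $b_{i+1}$ to $o$.

Each of the $O(r)$ terms in (11) is hence at most $O(e^{-hr})$ times the integral in the lemma. ∎

*Proof of Theorem 5.* For $r\ge4$, we have $\mu\{|x|\ge r\}\asymp\mu(\Sigma_r)\asymp e^{-\lambda r}$, and
$$\mu(B(z,1))\lesssim e^{-(\lambda+h)r}\qquad(z\in\Sigma_r).\tag{12}$$

*Upper bounds.* Lemma 4 bounds $\mathcal E_n$ by a constant times
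$$\sum_{j,k\ge0}(1+j)^p2^{-kp}\min\{e^{-\lambda j},\,2^{kd}e^{bj}n^{-1/2}\},$$
where $b=h$ for the Crofton order and $b=h-\lambda/2$ for the centered order. Put $\theta=\min\{p/d,\lambda/(\lambda+b)\}\le1$. Then $\theta/2$ equals $\alpha_{\rm inv}$ and $\alpha$, respectively.

Since $\min\{v,w\}\le v^{1-\theta}w^\theta$, each summand is at most $(1+j)^pn^{-\theta/2}$. The terms with $j,k\le K\log n$ thus total $O(n^{-\theta/2}(\log n)^{p+2})$. For a large constant $K$, the first argument of the minimum bounds the sum of all other terms by $O(1/n)$.

*Lower bound in (a).* Theorem 4 gives $\mathcal E_n\gtrsim n^{-p/(2d)}$ for every order, so only the tail exponents remain.

Because $F$ is uniform, $\mu\{F(1-F)<v\}\le4v$. Hence at least half the mass of $\Sigma_r$ satisfies $F(1-F)\ge\mu(\Sigma_r)/8$. Choose $r$ by $e^{(\lambda+2h)r}=Kn$, so that
$$e^{-(\lambda+h)r}=K^{-1/2}\big(e^{-\lambda r}/n\big)^{1/2}.$$
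For a large constant $K$, (12) shows that these points belong to the set in Lemma 5 with $s=1$. Therefore $\mathcal E_n\gtrsim e^{-\lambda r}\asymp n^{-\lambda/(\lambda+2h)}$.

*Lower bound in (b).* Given the order, $z$ lies between two independent observations from $\mu$ with probability $2F(z)(1-F(z))$. The density is bounded below on $B(o,2)$, so Lemma 2 gives
$$\mathbb E\int_{\Sigma_r}F(1-F)\,d\mu\gtrsim e^{-\lambda r}/r.$$
For a small constant $c_1>0$, the points with $F(1-F)<c_1/r$ account for at most half of this lower bound. Since $F(1-F)\le1/4$, we obtain
$$\mathbb E\,\mu\{z\in\Sigma_r:F(z)(1-F(z))\ge c_1/r\}\gtrsim e^{-\lambda r}/r.$$

Choose $r$ by $e^{(\lambda+h)r}=K\sqrt{n\log n}$. For large $n$, we have $4\le r\le\log n$. If the constant $K$ is large enough, (12) gives $\mu(B(z,1))\le c_0\sqrt{c_1/(rn)}$ throughout $\Sigma_r$. Lemma 5 with $s=1$ now yields
$$\mathcal E_n\gtrsim\frac{e^{-\lambda r}}r\gtrsim n^{-\lambda/(2\lambda+2h)}(\log n)^{-3/2}.\qquad∎$$

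## Appendix F: Proof of Proposition 1

Generate the algorithm's half-spaces from $\eta$, and let $\widetilde Q_\mu$ be the quantile function of its list for $\mu$. By (2), $\widetilde Q_\mu(u)$ and $Q_\mu(u)$ lie in the same cell of $\mathcal A_\tau$ for almost every $u$. Lemma 3 with $t=2\tau$ gives
$$\mathbb E\int_0^1\rho(\widetilde Q_\mu,Q_\mu)^p\,du\le\int\mathbb E(\operatorname{diam}K_\tau(x))^p\,d\mu(x)\lesssim\tau^{-p}.$$
The same holds for $\nu$, and Minkowski's inequality proves the error bound.

The number $L$ of sampled half-spaces is Poisson with mean $O(\tau)$. At every stage the tree has $O((1+L)^d)$ leaves. Whether a hyperplane cuts a leaf can be decided in time $O(1+L)$, because linear programming in fixed dimension takes linear time [21]. The tree is therefore built in expected time $O(\mathbb E(1+L)^{d+2})=O(n)$.

By the Mecke formula, the expected depth of the leaf containing an atom $x$ is at most
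$$\int_0^\tau\mathbb E\,\Lambda\{H:\partial H\text{ meets }K_s(x)\cap V\}\,ds.$$
By Section II-B and Lemma 3, the integrand is $O(\min\{1,1/s\})$, with a constant that also depends on $R'$. Locating all atoms thus takes expected time $O(n\log n)$. Traversing the leaves and coupling the lists takes expected time $O(n)$. ∎
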